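# Network Completion and the Effective Size of a Survey Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many independently sampled vertex pairs can be replaced by $m$ random surveys of a network, where a survey reveals every edge at one vertex. We show that the answer is always at least about $m^2$, with no assumption on the network or the learning method. For every learner that uses $N$ independent pairs, there is a learner that uses $O(\gamma^{-1}\sqrt{N\ln(1/\beta)})$ surveys and whose expected error on every graph is at most $1+\gamma$ times as large, plus $\beta$. The dependence on $N$ and $\beta$ is optimal. Every class of graphs that can be identified exactly from $N$ pairs can be identified from $(2+o(1))\sqrt{N\ln N}$ surveys, and some classes need $(\sqrt2-o(1))\sqrt{N\ln N}$. For models with independent edges, surveys square every polynomial rate of estimation. For multiway networks, the exponent $1/2$ becomes the reciprocal of the fractional matching number of the survey design.

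## 1 Introduction

Network data are often collected by choosing people at random and asking each for all of their contacts. The *network completion* task is to infer the rest of the network from $m$ such *surveys*. Most of learning theory concerns a different kind of data, in which vertex pairs are drawn independently and labeled as adjacent or not.

Hanneke and Xing (2009) identified this mismatch as a main obstacle to a theory of network completion. They closed by comparing their bounds with two benchmarks. Keeping one pair from each survey gives $m$ independent pairs, while the total number of pairs observed in an $n$-vertex graph is about $mn$. In this paper we determine how many independent pairs the surveys can be guaranteed to replace, for all learning problems at once. Up to a logarithmic factor, which we also determine, the answer is $m^2$.

Survey designs have a long history in the study of social networks (Frank, 2005). Hanneke and Xing (2009) proved that a consistent hypothesis of description length $\ell$ errs on an $O(\ell^2/m^2)$ fraction of pairs. At constant accuracy, this bound asks for about as many surveys as one would need independent pairs. Later methods and guarantees assume a model, such as low rank (Wu et al., 2018; Chan & Li, 2023) or smooth dependence on latent variables (Sun & Zhang, 2026). Surveys also appear in the $\mathrm{PAC}_2$ model of Kobayashi, Kuriyama and Takeuchi, where Chernikov and Towsner (2025) characterize the classes learnable under all product measures; see also (Coregliano & Malliaris, 2025). We know of no earlier conversion of an arbitrary learner that improves on using one survey per pair.

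Two difficulties stand in the way of such a conversion. First, surveys cannot reproduce the training set of the original learner. In a large graph, $N$ random pairs are disjoint, so $m$ vertices touch at most $m$ of them. We therefore compare the information in the two samples. Second, a network may contain a great deal of noise, and a survey can be informative merely by revealing that noise. We handle this by counting only information about a fresh training set for the original learner. We show that $2a$ surveys supply essentially as much of it as a one-half chance of receiving $a^2$ independent pairs. Repeating this trade gives the result.

We also treat exact recovery, using an inequality that compares surveys with a number of pairs determined by a simple random walk. Finally, we consider networks with more than two indices, such as those observed over time. There we prove a version of Shearer's inequality for learning curves, which gives the optimal exponent for every design that samples axis-parallel slices.

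Section 2 fixes notation. Section 3 proves the conversion and a converse. Section 4 concerns exact recovery, Section 5 generative models, and Section 6 other designs. Section 7 discusses what remains open. Two longer proofs are in the appendices.

## 2 Notation

Let $V$ be a known set of $n\ge2$ vertices, and let $\Pi$ be the set of unordered pairs. A graph is a vector $G\in\Gamma_n=\{0,1\}^\Pi$, and $G_A$ is its restriction to $A\subseteq\Pi$. Let $\partial v$ be the set of pairs containing $v$.

We write $x$ for a uniform random pair and $R_t$ for a sample of $t$ independent uniform pairs. We write $S_m=\partial v_1\cup\dots\cup\partial v_m$, where the $v_i$ are independent uniform vertices. These samples are independent of each other unless we say otherwise, and they are always independent of $G$.

A *pair learner* with $N$ samples sees $(R_N,G_{R_N})$. A *survey learner* with $m$ samples sees $(S_m,G_{S_m})$. Each outputs a graph, and $\mathrm{er}(\mathcal A,G)$ is the expected fraction of pairs on which the output of $\mathcal A$ differs from $G$. Learners may be randomized and may use known vertex attributes. We place no limit on computation.

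Surveys drawn without replacement can imitate surveys drawn with replacement. We prove upper bounds with replacement and lower bounds without it, so both hold under either convention.

We often use the minimax theorem for finite games. It says that if a bound depending on $G$ can be met on average under every prior on a set of graphs, then one randomized learner meets it for every graph in the set.

A *polymatroid* is a monotone submodular function $f:2^\Pi\to[0,\infty)$ with $f(\varnothing)=0$. The main example is the entropy $f(A)=H(G_A)$ of a random graph, measured in nats (Fujishige, 1978). Using commas for unions, define

$$f(A\mid U)=f(A,U)-f(U),\qquad I(Z;A\mid U)=f(Z\mid U)-f(Z\mid A,U).$$

These obey the usual rules for entropy and mutual information. The chain rule holds, $f(\cdot\mid U)$ is subadditive, and conditioning reduces $f$. The quantity $I$ is nonnegative, and is symmetric and monotone in its first two arguments. In particular,

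$$I(Z;A\mid U)\le I(Z;B\mid U)+f(A\mid B,U).\tag{1}$$

For a random set $U$, the function $\mathbb Ef(\cdot\mid U)$ is again a polymatroid. The two *learning curves* of $f$ are

$$\rho(t)=\mathbb Ef(x\mid R_t),\qquad \sigma(m)=\mathbb Ef(x\mid S_m).$$

Throughout, $N$ and $L$ are positive integers and $\gamma\in(0,1]$.

## 3 Converting Pair Learners Into Survey Learners

Our main result is the following.

**Theorem 1.** *Let $m\ge40\sqrt{NL}/\gamma$. For every pair learner $\mathcal A$ with $N$ samples, there is a survey learner $\mathcal B$ with $m$ samples such that*

$$\forall G\in\Gamma_n,\qquad \mathrm{er}(\mathcal B,G)\le(1+\gamma)\,\mathrm{er}(\mathcal A,G)+e^{-L}.$$

The comparison holds graph by graph, so any bound on the expected error of $\mathcal A$ transfers to $\mathcal B$. The bound may come from a prior, a margin, a noise condition, or a property of the particular vertex attributes.

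The small additive term matters for sparse networks, where predicting no edges already has low error. With $L=\lceil3\ln n\rceil$, this term accounts for less than $1/n$ expected mistakes in the entire graph.

We prove the theorem through three lemmas. For the first two, let $f$ be any polymatroid, let $Z$ be an independent copy of $R_N$, and put

$$\eta=\rho(N)=\mathbb Ef(x\mid Z),\qquad \phi(m,t)=\mathbb Ef(Z\mid S_m,R_t).$$

The function $\phi$ is nonincreasing in both arguments. Subadditivity gives $\phi(0,t)\le N\rho(t)$.

Draw a uniform vertex $u$, and then independent uniform vertices $v_1,v_2,\dots$ from $V\setminus\{u\}$. Put $x_i=\{u,v_i\}$ and $Y_i=\{x_1,\dots,x_i\}\subseteq\partial u$. Each $x_i$ is a uniform pair.

**Lemma 1.** *For each $i$, the sample $S_{i-1}$ can be drawn so that it contains $Y_{i-1}$ and is independent of $x_i$. Consequently, for every independent random set $U$ and every integer $a\ge1$,*

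$$\mathbb Ef(x\mid U,S_{a-1})\le\frac1a\,\mathbb EI(Z;\partial u\mid U)+\eta.\tag{2}$$

*Proof of Lemma 1.* For each $j<i$, survey $u$ with probability $1/n$, and survey $v_j$ otherwise. Either choice reveals $x_j$. Given $u$ and $v_i$, the surveyed vertices are independent and uniform on $V$. This proves the first claim.

The left side of (2) is therefore at most $\mathbb Ef(x_i\mid U,Y_{i-1})$ for every $i\le a$. The sum of these $a$ terms is

$$\mathbb Ef(Y_a\mid U)=\mathbb EI(Z;Y_a\mid U)+\mathbb Ef(Y_a\mid U,Z)\le\mathbb EI(Z;\partial u\mid U)+a\eta.\qquad\square$$

The next lemma carries out the trade of surveys for pairs.

**Lemma 2.** *For $m_1=\lfloor23\sqrt{NL}\rfloor$,*

$$\phi(m_1,0)\le9N\eta+N\rho(0)e^{-L}.$$

*Proof of Lemma 2.* We first show that for all integers $m,t\ge0$ and $a\ge1$,

$$\phi(m+2a,t)\le\tfrac12\phi(m,t)+\tfrac12\phi(m,t+a^2)+\tfrac12a^2\eta.\tag{3}$$

By (1), subadditivity and (2),

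$$\begin{aligned}\mathbb EI(Z;R_{a^2}\mid U)&\le\mathbb EI(Z;S_a\mid U)+a^2\,\mathbb Ef(x\mid U,S_a)\\&\le\mathbb EI(Z;S_a\mid U)+a\,\mathbb EI(Z;\partial u\mid U)+a^2\eta.\end{aligned}$$

When $U$ consists of $j$ surveys and $t$ pairs, this reads

$$\phi(j+a,t)\le\phi(j,t+a^2)+a\,[\phi(j,t)-\phi(j+1,t)]+a^2\eta.$$

By telescoping, some $j\in\{m,\dots,m+a-1\}$ makes the middle term at most $\phi(m,t)-\phi(m+a,t)$. Monotonicity then gives

$$\phi(m+2a,t)\le\phi(m,t+a^2)+\phi(m,t)-\phi(m+2a,t)+a^2\eta,$$

which is (3).

Suppose $L\le N/2$, and take $a=\lceil\sqrt{N/(2L)}\rceil\le\sqrt{2N/L}$. Iterating (3) $8L$ times yields

$$\phi(16aL,0)\le\mathbb E\phi(0,a^2K)+4La^2\eta,\qquad K\sim\mathrm{Binomial}(8L,1/2).$$

If $K\ge2L$, then $a^2K\ge N$, so $\phi(0,a^2K)\le N\eta$. By Hoeffding's inequality, the other case has probability at most $e^{-L}$, and in that case $\phi(0,a^2K)\le N\rho(0)$. Since $4La^2\le8N$ and $16aL\le m_1$, the claim follows.

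If $L>N/2$, then $m_1\ge N$. Keeping one random pair from each survey shows that $\phi(m_1,0)\le\phi(0,N)\le N\eta$. □

It remains to pass from information to mistakes. The next lemma uses a standard argument; compare (Haussler et al., 1994; Xu & Raginsky, 2022).

**Lemma 3.** *Let $G$ be a random graph and $f(A)=H(G_A)$. Let $Z$ be any independent random set, and suppose a learner that sees $(Z,G_Z)$ has average error $\epsilon$.*

*(a) We have $\mathbb Ef(x\mid Z)\le L\epsilon+e^{-L}$.*

*(b) Let $W$ be a random set, possibly depending on $x$, with $(x,W)$ independent of $(Z,G)$. Put $\iota=\mathbb EI(Z;x\mid W)$. Then $G_x$ can be predicted from $(x,W,G_W)$ with error probability at most $(1+\gamma/2)\epsilon+3\iota/\gamma$.*

*Proof of Lemma 3.* By Fano's inequality, the quantity in (a) is at most the binary entropy of $\epsilon$. This is at most $\epsilon\ln(e/\epsilon)\le L\epsilon+e^{-L}$.

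For (b), draw $Z$, and draw a fresh graph $G'$ from the conditional law of $G$ given $G_W$. Run the learner on $(Z,G'_Z)$, and let $\epsilon'$ be the probability that it mispredicts $G_x$. The relative entropy between the laws of

$$(x,W,Z,G_W,G_x,G_Z)\quad\text{and}\quad(x,W,Z,G_W,G_x,G'_Z)$$

is exactly $\iota$. Data processing and the inequality $\mathrm{KL}(P\|Q)\ge\sum(\sqrt P-\sqrt Q)^2$ give $(\sqrt{\epsilon'}-\sqrt\epsilon)^2\le\iota$. Hence $\epsilon'\le(1+\gamma/2)\epsilon+(1+2/\gamma)\iota$. □

*Proof of Theorem 1.* By the minimax theorem, it suffices to meet the bound on average under a fixed prior. Let $f(A)=H(G_A)$, let $\epsilon$ be the average error of $\mathcal A$, and put $b=\lceil8\sqrt{NL}/\gamma\rceil$.

By telescoping, some $j\in\{m_1,\dots,m_1+b-1\}$ satisfies

$$\mathbb EI(Z;\partial u\mid S_j)=\phi(j,0)-\phi(j+1,0)\le\phi(m_1,0)/b.\tag{4}$$

Since $Y_b\subseteq\partial u$, the chain rule provides an $i\le b$ with

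$$\mathbb EI(Z;x_i\mid S_j,Y_{i-1})\le\frac{\phi(m_1,0)}{b^2}\le\frac{\gamma^2}{64L}\left(9L\epsilon+10e^{-L}\right).$$

The last step uses Lemmas 2 and 3(a), and $\rho(0)\le1$. By Lemma 3(b), the labels on $W=S_j\cup Y_{i-1}$ predict $G_{x_i}$ with error at most $(1+\gamma)\epsilon+e^{-L}$.

By Lemma 1, $W$ is contained in a sample of $j+i-1\le m_1+2(b-1)\le m$ surveys that is independent of the uniform pair $x_i$. The Bayes rule based on $m$ surveys therefore has average error no larger. □

### 3.1 A Converse

The same method shows that $m$ surveys are never worth much more than $mn$ independent pairs. The underlying advantage of independent sampling is related to the correlation gap for submodular functions (Agrawal et al., 2010).

**Theorem 2.** *Let $m\ge1$ and $N\ge7mnL/\gamma^2$. For every survey learner $\mathcal B$ with $m$ samples, there is a pair learner $\mathcal A$ with $N$ samples such that*

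$$\forall G\in\Gamma_n,\qquad\mathrm{er}(\mathcal A,G)\le(1+\gamma)\,\mathrm{er}(\mathcal B,G)+e^{-L}.$$

*Proof of Theorem 2.* Fix a prior, let $f(A)=H(G_A)$, and let $\epsilon$ be the average error of $\mathcal B$. This time let $Z$ be the sample of $\mathcal B$. Put $k=mn$, $\eta=\mathbb Ef(x\mid Z)$ and $\phi(t)=\mathbb Ef(Z\mid R_t)$.

All pairs are equally likely to lie in $Z$, and $|Z|\le k$, so $\phi(t)\le k\rho(t)$. Thus

$$\phi(t)-\phi(t+1)=\mathbb EI(Z;x\mid R_t)\ge\rho(t)-\eta\ge\phi(t)/k-\eta.$$

Equivalently, $\phi(t+1)-k\eta\le(1-1/k)(\phi(t)-k\eta)$. With Lemma 3(a), this gives $\phi(kL)\le k(L\epsilon+2e^{-L})$.

Among the $\lceil6kL/\gamma^2\rceil$ consecutive values of $t$ starting at $kL$, all of which are at most $N$, one has

$$\mathbb EI(Z;x\mid R_t)\le\frac{\gamma^2}{6L}\left(L\epsilon+2e^{-L}\right).$$

Apply Lemma 3(b) and the minimax theorem. □

### 3.2 Two Examples

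The first example shows that the order $\sqrt{NL}$ is optimal. For all $L\ge4$ and $N\ge16L$, Theorem 1 with $\gamma=1$ becomes false for $m\le\sqrt{NL}/5$.

Let $q=\lfloor\sqrt{N/L}\rfloor\ge4$, and divide $V$ into $q$ known groups of equal size. For each two distinct groups, toss a fair coin to decide whether all or none of the edges between them are present. There are no other edges. A pair learner that copies observed labels within each block has error at most $(1-2/q^2)^N\le e^{-2L}$.

A survey learner knows nothing about a block if it surveys neither of the two groups. As $n\to\infty$, its average error is therefore at least

$$\tfrac12(1-1/q)(1-2/q)^m-o(1)\ge\tfrac38\,16^{-m/q}-o(1).$$

If $m\le\sqrt{NL}/5\le qL/4$, the main term is at least $\frac382^{-L}$, which exceeds $2e^{-2L}+e^{-L}$.

For the second example, let $G$ be the complete bipartite graph of a uniformly random bipartition. One survey determines $G$. A pair learner can only guess on pairs containing a vertex absent from its sample, so its average error is at least $\frac12(1-2/n)^N$. Thus Theorem 2 needs order $nL$ pairs already for $m=1$.

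## 4 Exact Completion

When all of the information in a graph is to be recovered, the trade (3) has a sharp form. Start a simple symmetric random walk at $m$, independently of the samples. Let $D_m$ be the number of downward steps it takes until it first reaches $0$.

**Theorem 3.** *For every polymatroid $f$ on $\Pi$ and every $m$,*

$$\mathbb Ef(S_m)\ge\mathbb Ef(R_{D_m}).$$

*Proof of Theorem 3.* For independent uniform vertices $u$ and $v$, the set $\partial u\cap\partial v$ contains a uniformly distributed pair $x$. Take $x=\{u,v\}$ if $u\ne v$, and a random pair at $u$ otherwise. By submodularity and monotonicity,

$$f(U,\partial u)+f(U,\partial v)\ge f(U,\partial u,\partial v)+f(U,x).$$

So for $j\ge1$, the function $F(j,t)=\mathbb Ef(S_j,R_t)$ satisfies

$$F(j,t)\ge\tfrac12F(j+1,t)+\tfrac12F(j-1,t+1).$$

Evaluated at the position of the walk and its number of downward steps, $F$ is a bounded supermartingale. Stop it when the walk reaches $0$. □

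Conditioning on the first step gives $\mathbb Ez^{D_m}=(1-\sqrt{1-z})^m$. Now let $f(A)$ indicate whether $A$ meets the edges of a fixed clique on $\lambda n$ vertices. As $n\to\infty$, both sides of Theorem 3 tend to $1-(1-\lambda)^m$. Hence $D_m$ cannot be replaced, for all $n$, by a stochastically larger variable. Cliques are also the extremal graphs in the zero-mistake bound of Hanneke and Xing (2009).

For a class $\mathcal H\subseteq\Gamma_n$, let $N(\mathcal H)$ be the least number of independent pairs from which some learner identifies each $G\in\mathcal H$ with probability at least $2/3$. Define $M(\mathcal H)$ in the same way for surveys. Theorem 3 leads to the following comparison, proved in Appendix A.

**Theorem 4.** *Every class with $N(\mathcal H)=N$ satisfies*

$$M(\mathcal H)\le(2+o(1))\sqrt{N\ln N},$$

*where the $o(1)$ term depends only on $N$. There is a sequence of classes with $N\to\infty$ and $M(\mathcal H)\ge(\sqrt2-o(1))\sqrt{N\ln N}$.*

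## 5 Learning with an Independent Edge Assumption

Suppose now that each pair $x$ is an edge independently, with an unknown probability $p_x$. This covers block models and latent space models, given their latent variables. An estimator outputs $\hat p\in[0,1]^\Pi$, and its risk is

$$\mathrm{kl}(\mathcal A,p)=\frac1{|\Pi|}\,\mathbb E\sum_{x\text{ unobserved}}\mathrm{KL}\big(\mathrm{Bernoulli}(p_x)\,\|\,\mathrm{Bernoulli}(\hat p_x)\big).$$

This risk excludes the unavoidable randomness of the edges. For it we can also remove the logarithmic factor from polynomial rates.

**Theorem 5.** *(a) Theorem 1 holds with $\mathrm{kl}$ in place of $\mathrm{er}$, simultaneously for all $p\in[0,1]^\Pi$.*

*(b) Let $\mathcal P\subseteq[0,1]^\Pi$ and $c,\alpha>0$. Suppose that for every $N\ge1$, some estimator using $N$ pairs has risk at most $cN^{-\alpha}$ throughout $\mathcal P$. Then for every $m\ge1$, some estimator using $m$ surveys has risk at most $C_\alpha\,c\,m^{-2\alpha}$ throughout $\mathcal P$, where $C_\alpha$ depends only on $\alpha$.*

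*Proof of Theorem 5.* Deterministic survey estimators form a compact cube, on which each risk is nonnegative, convex and lower semicontinuous. By the minimax theorem for such functions and compactness, it suffices to treat finitely supported priors on $p$.

Fix such a prior, and let $f(A)=H(G_A)-H(G_A\mid p)$. This mutual information is monotone, and it is submodular because its second term is additive (Krause & Guestrin, 2005). The Bayes risks for pairs and surveys are exactly $\rho(N)$ and $\sigma(m)$, and $\rho(0)\le\ln2$.

Take $b$ and $j$ as in (4), and apply (2) with $U=S_j$ and $a=b$. With Lemma 2, this shows that for every polymatroid and every $m\ge40\sqrt{NL}/\gamma$,

$$\sigma(m)\le\eta+\phi(m_1,0)/b^2\le(1+\gamma)\rho(N)+e^{-L}\rho(0).\tag{5}$$

This proves (a).

For (b), apply (5) with $\gamma=1$ to the polymatroid $\mathbb Ef(\cdot\mid S_j)$, for an arbitrary $j$. We obtain

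$$\sigma\big(j+\lceil40\sqrt{NL}\rceil\big)\le2cN^{-\alpha}+e^{-L}\sigma(j).$$

Choose $L$ with $e^{-L}\le4^{-\alpha}/2$. Put $j_0=1$ and $j_i=j_{i-1}+\lceil40\cdot2^i\sqrt L\rceil$. We have $\sigma(1)\le\rho(1)\le c$, and induction with $N=4^i$ gives $\sigma(j_i)\le4c\,4^{-i\alpha}$. Since $j_i=O(2^i\sqrt L)$ and $\sigma$ is nonincreasing, (b) follows. □

## 6 Other Survey Designs

In this section a network is a binary array indexed by a finite product $\Pi=V_1\times\dots\times V_k$, and independent entries take the place of independent pairs. A *design* is a nonempty family $\mathcal J$ of nonempty subsets of $[k]=\{1,\dots,k\}$. For each $J\in\mathcal J$, a survey picks uniform values for the coordinates in $J$ and reveals all entries with those values.

The *fractional matching number* of the design is

$$\nu=\max\Big\{\sum_{J\in\mathcal J}\lambda_J\ :\ \lambda_J\ge0,\ \ \sum_{J\ni i}\lambda_J\le1\text{ for all }i\Big\}.$$

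Sampling rows and columns of a matrix has $\nu=2$. Surveying individual participants in three-way interactions has $\nu=3$. For an array indexed by sender, receiver and time, the design that fixes any two of the three indices has $\nu=3/2$.

**Theorem 6.** *For every design and every $\delta>0$ there is a constant $C$, independent of the sets $V_i$, with the following properties.*

*(a) Let $m\ge CLN^{1/\nu+\delta}$. For every learner $\mathcal A$ using $N$ independent entries, there is a learner $\mathcal B$ using $m$ surveys such that, for every array $G$,*

$$\mathrm{er}(\mathcal B,G)\le C\left(L\,\mathrm{er}(\mathcal A,G)+e^{-L}\right).$$

*(b) Every class of arrays satisfies $M(\mathcal H)\le C\,N(\mathcal H)^{1/\nu+\delta}$.*

*For no design can $1/\nu$ be replaced by a smaller number.*

In the last example above, two surveys of a large array almost never intersect, so the argument of Section 3 does not apply. Appendix B gives a different one.

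## 7 Conclusions

Up to logarithmic factors, $m$ surveys are worth between $m^2$ and $mn$ independent pairs in every network completion problem. The $m^{-2}$ rate that Hanneke and Xing (2009) found for a fixed hypothesis is thus an instance of a general comparison between the two kinds of data. That comparison covers approximate completion, exact completion and the estimation of edge probabilities.

The guarantee is statistical. Our learners are built from Bayes rules and the minimax theorem, and we do not claim that they are efficient when the original learner is. Particular models may also need far fewer surveys than the general bound, as the bipartite example shows. We have not determined the best dependence on $\gamma$ in Theorem 1, the best constant between $\sqrt2$ and $2$ in Theorem 4, or the lower-order factors in Theorem 6.

## A Proof of Theorem 4

*Proof.* **Upper bound.** Let $N$ be large and fix a prior on $\mathcal H$. Put $f(A)=H(G_A)$ and $\psi(t)=\mathbb Ef(\Pi\mid R_t)$. The function $\psi$ is nonincreasing and convex, since $\psi(t-1)-\psi(t)=\rho(t-1)$.

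Once its sample positions and internal randomness are fixed, a pair learner has at most $2^N$ outputs. Hence $\frac23|\mathcal H|\le2^N$, and $\psi(0)\le N$.

We need to show that a constant probability of identification forces the remaining entropy to fall quickly. Let $\Lambda=3\ln N$ and $s<t\le N^2$. Suppose some learner with $t$ pairs fails with probability at most $\delta\le1/3$ on each $G\in\mathcal H$. We claim that

$$\psi(t)^2\le8\delta\left(1+\frac{t\Lambda\,\psi(s)}{t-s}\right).\tag{6}$$

Let $\ell$ be minus the logarithm of the posterior probability of the true graph after $t$ pairs, so that $\mathbb E\ell=\psi(t)$. Let $E$ be the event that the learner succeeds. If $p$ is the posterior probability of its output, then

$$\mathbb E[\ell\,\mathbf 1_E]=\mathbb E[p\ln(1/p)]\le\mathbb E[1-p]\le\delta.$$

Bounding the conditional covariance of $\ell$ and $\mathbf 1_E$ by Cauchy–Schwarz gives

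$$\Pr(E\mid G)\,\mathbb E[\ell\mid G]\le\mathbb E[\ell\,\mathbf 1_E\mid G]+\sqrt{\delta\operatorname{Var}(\ell\mid G)}.$$

Therefore $\psi(t)\le2\delta+2\sqrt{\delta v}$, where $v=\mathbb E\operatorname{Var}(\ell\mid G)$.

Define $\ell_i$ like $\ell$, but with the $i$th sampled pair omitted. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied given $G$, yields $v\le\sum_i\mathbb E(\ell_i-\ell)^2$.

The difference $\ell_i-\ell$ is minus the logarithm of the conditional probability of the $i$th label given the others. It is nonnegative and has mean $\rho(t-1)$. At most one of the two possible labels has conditional probability below $e^{-\Lambda}$, and that label contributes at most $\Lambda^2e^{-\Lambda}$ to the second moment. Using convexity of $\psi$, we get

$$v\le t\left(\Lambda\rho(t-1)+\Lambda^2e^{-\Lambda}\right)\le\frac{t\Lambda\,\psi(s)}{t-s}+\frac{\Lambda^2}N.$$

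Since $\psi(t)^2\le8\delta(\delta+v)$, this proves (6).

Fix $\alpha\in(0,1)$. Let $h=\lceil\log_2\ln N\rceil$, and for $0\le i\le h$ put

$$t_i=N+i\lfloor\alpha N/h\rfloor,\qquad\Psi_i=\max\{1,\psi(t_i)\}.$$

By (6), $\Psi_i^2\le B\Psi_{i-1}$ for some $1\le B=O(h\Lambda/\alpha)$. It follows that $\psi(t_h)\le BN^{2^{-h}}\le eB\le\ln^2N$.

Next let $t^*=N\lceil\sqrt{\ln N}\rceil$. With $t^*$ pairs, a plurality vote of independent runs fails with probability at most $e^{-\sqrt{\ln N}/18}$. Applying (6) with $s=t_h$ gives $\psi(t^*)=o(1)$.

If $D_m\le t$, the walk reaches $0$ within $2t$ steps. The maximal form of Hoeffding's inequality therefore gives $\Pr(D_m\le t)\le e^{-m^2/(4t)}$. For $m=\lceil2(1+\alpha)\sqrt{N\ln N}\rceil$, Theorem 3 now yields

$$\mathbb Ef(\Pi\mid S_m)\le\mathbb E\psi(D_m)\le Ne^{-m^2/(4t_h)}+(\ln N)^2e^{-m^2/(4t^*)}+\psi(t^*)=o(1).$$

The estimate is uniform over classes and priors. The most probable graph is wrong with probability at most this conditional entropy. The minimax theorem gives $M(\mathcal H)\le m$, and $\alpha$ was arbitrary.

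**Lower bound.** Fix $\alpha\in(0,1/2)$ and let $q$ be a large prime. The vertices are the points of the plane $\mathbb F_q^2$, together with disjoint sets $P_1,\dots,P_{q+1}$, one for each direction. Each $P_i$ has size $w=q\lceil\ln q\rceil$. Put

$$m=\left\lfloor\frac{2(1-\alpha)\,n\ln q}q\right\rfloor,\qquad\mu=\frac{mw}n=\Theta(\ln^2q),\qquad r=\lceil(1+\alpha)\mu\rceil.$$

Give each $y\in\bigcup_iP_i$ a known vector $c_y\in\mathbb F_2^r$, and give each line $K$ an unknown vector $\theta_K\in\mathbb F_2^r$. If $K$ has direction $i$, join $u\in K$ to $y\in P_i$ exactly when $\langle\theta_K,c_y\rangle=1$. The blocks $K\times P_i$ are disjoint, and there are no other edges. Let $\mathcal H$ consist of the graphs obtained from all choices of the $\theta_K$.

Draw $N'=\lceil(1+3\alpha)\frac m{nq}\binom n2\rceil$ pairs. In each block, the expected number of distinct $y$ observed is $(1+3\alpha+o(1))\mu$. Chernoff bounds apply to such occupancy counts (Dubhashi & Ranjan, 1998). With probability $1-o(1)$, every block therefore shows at least $(1+2\alpha)\mu$ distinct $y$.

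If the $c_y$ are chosen independently and uniformly, the vectors observed in such a block fail to span with probability at most $2^{1-\alpha\mu}$. There are only $q^2+q$ blocks. So for some fixed choice of the $c_y$, all blocks span with probability $1-o(1)$. For this choice $N(\mathcal H)\le N'$, and different values of $(\theta_K)$ give different graphs.

Now survey $m$ vertices without replacement. With probability $1-o(1)$, every $P_i$ contains fewer than $r$ of them. A given line is missed with probability

$$p=\prod_{i=0}^{q-1}\left(1-\frac m{n-i}\right)=q^{-2+2\alpha+o(1)}.$$

Two lines share at most one point, so both are missed with probability at most $(1+o(1))p^2$. By Chebyshev's inequality, some line $K$ is missed with probability $1-o(1)$.

The learner then sees fewer than $r$ linear forms in $\theta_K$. Under the uniform prior, it succeeds with probability at most $1/2+o(1)$. Hence $M(\mathcal H)>m$, and also $N(\mathcal H)\ge M(\mathcal H)\to\infty$. Finally, $\ln N'=(2+o(1))\ln q$, so

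$$m^2=\left(\frac{2(1-\alpha)}{1+3\alpha}+o(1)\right)N'\ln N'.$$

Letting $\alpha$ tend to zero slowly completes the proof. □

## B Proof of Theorem 6

For $A\subseteq[k]$, an *$A$-fiber* is a set of entries obtained by fixing all coordinates outside $A$. For real $s\ge1$, let $Q_A(s)$ consist of $\lceil s\rceil$ independent uniform entries of one uniformly random $A$-fiber. Define

$$r_A(s)=\mathbb Ef(Q_A(s))/\lceil s\rceil,\qquad r=r_{[k]}.$$

We write $r_A(s\mid U)$ for the same quantity computed from $\mathbb Ef(\cdot\mid U)$.

The expected increments of $f$ along such a sample are nonincreasing. Hence $r_A$ is nonincreasing, and a further uniform entry $x$ of the same fiber satisfies

$$\mathbb Ef(x\mid Q_A(s))\le r_A(s).\tag{7}$$

The next lemma bounds the sample size needed for an array in terms of the sample sizes needed for its fibers. Its form, and the induction on coordinates, are modeled on the inequalities of Shearer (Chung et al., 1986) and Finner (1992). Constants denoted by $C$ may change from line to line.

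**Lemma 4.** *Let $A_1,\dots,A_\ell\subseteq[k]$ and $w_1,\dots,w_\ell\ge0$ satisfy $\sum_{j:\,i\in A_j}w_j\ge1$ for every $i\in[k]$. Let $s_1,\dots,s_\ell\ge1$ and $P=\prod_js_j^{w_j}$. For every $\delta>0$ and every polymatroid,*

$$r(P^{1+\delta})\le C\sum_jr_{A_j}(s_j),$$

*where $C$ depends only on $k$, $\ell$ and $\delta$.*

*Proof of Lemma 4.* Put $\epsilon=\sum_jr_{A_j}(s_j)$. Call $j$ *active* if $k\in A_j$, and let $s$ be the smallest active $s_j$. Then $P\ge s$, which settles the case $k=1$. We proceed by induction on $k$.

Let $h=\lceil2/\delta\rceil$, $b_i=s^{i/h}$ and $A_j'=A_j\setminus\{k\}$. We construct random sets $U_0,\dots,U_h$ such that

$$\mathbb Ef(U_i)\le C\epsilon P^{1+\delta},\qquad r_{A'_j}(s_j/b_i\mid U_i)\le C\epsilon\quad\text{for all active }j.\tag{8}$$

Take $U_0=\varnothing$. To check (8), draw $Q=Q_{A_j}(s_j)$ and $Y=Q_{A_j'}(s_j)$ inside the same $A_j$-fiber, independently given that fiber. Each entry of $Y$ is uniform in it. By (7),

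$$\mathbb Ef(Y)\le\mathbb Ef(Q)+\mathbb Ef(Y\mid Q)\le2\lceil s_j\rceil\epsilon.$$

Suppose $U_i$ has been constructed. Apply the induction hypothesis, with $\delta/2$, to the polymatroid $B\mapsto\mathbb Ef(B\times\{z\}\mid U_i)$, where $z$ is uniform in $V_k$. Use the sets $A_j'$, with sizes $s_j/b_i$ for active $j$ and $s_j$ for the others. The weighted product of these sizes is at most $P/b_i$. Therefore

$$r_{[k-1]}(T\mid U_i)\le C\epsilon,\qquad T=(P/b_i)^{1+\delta/2}.$$

Let $b=\lceil b_{i+1}\rceil$. Obtain $U_{i+1}$ by adding to $U_i$ independent copies $Q_1,\dots,Q_b$ of $Q_{[k-1]}(T)$. This increases the expected value of $f$ by at most

$$C\epsilon\,b\lceil T\rceil\le4C\epsilon\,s^{1/h}P^{1+\delta/2}\le4C\epsilon P^{1+\delta}.$$

For the second part of (8), fix an active $j$ and draw an independent $Q=Q_{A_j}(s_j)$. Let $y=\lceil s_j/b_{i+1}\rceil$. For $1\le a\le b$, let $Y_a$ consist of $y$ independent uniform entries from the intersection of the fibers of $Q$ and $Q_a$. Put $W_a=U_i\cup Q_1\cup\dots\cup Q_{a-1}$. By (1),

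$$\begin{aligned}f(Y_a\mid W_a)&=I(Q_a;Y_a\mid W_a)+f(Y_a\mid Q_a,W_a)\\&\le I(Q_a;Q\mid W_a)+f(Y_a\mid Q)+f(Y_a\mid Q_a,U_i).\end{aligned}$$

Each entry of $Y_a$ is uniform in the fiber of $Q$, given that fiber and $Q$. The same holds with $Q_a$ in place of $Q$. By (7), the last two terms have total expectation at most $Cy\epsilon$. By the chain rule, the first terms sum over $a$ to at most $f(Q)$.

Also, $Y_a$ has the law of $Q_{A'_j}(y)$ and is independent of $W_a$. Since $W_a\subseteq U_{i+1}$, we have $\mathbb Ef(Y_a\mid W_a)\ge y\,r_{A_j'}(y\mid U_{i+1})$. Summing over $a$ gives

$$by\;r_{A_j'}(y\mid U_{i+1})\le\lceil s_j\rceil\epsilon+Cby\,\epsilon.$$

As $by\ge\lceil s_j\rceil$, this proves (8) for $i+1$.

At $i=h$, choose an active $j$ with $s_j=s$. Then (8) gives $\mathbb Ef(x\mid U_h)\le C\epsilon$ for a uniform entry $x$. Hence $\mathbb Ef(R_t)\le C\epsilon(P^{1+\delta}+t)$ for every $t$, and the lemma follows. □

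*Proof of Theorem 6.* **(a)** Put $\kappa=1/\nu+\delta/2$. Every survey supplies one uniform entry, so we may assume $\kappa<1$, and hence $\nu>1$. Fix a prior and let $f(A)=H(G_A)$.

Let $(\lambda_J)$ be an optimal fractional matching. The complements $[k]\setminus J$, with weights $\lambda_J/(\nu-1)$, satisfy the hypothesis of Lemma 4. If all sizes equal $t^{1-\kappa}$, then $P=t^{(1-\kappa)\nu/(\nu-1)}$, and this exponent is less than $1$. So for every independent random set $U$,

$$r(t\mid U)\le C\sum_{J\in\mathcal J}r_{[k]\setminus J}(t^{1-\kappa}\mid U).$$

Each sample $Q$ on the right can be drawn inside one survey $S_1$. For any independent random set $Z$, we then have $f(Q\mid U)\le I(Z;S_1\mid U)+f(Q\mid U,Z)$. It follows that, for a constant $C_0\ge1$,

$$r(t\mid U)\le C_0\left(t^{\kappa-1}\,\mathbb EI(Z;S_1\mid U)+\mathbb Ef(x\mid U,Z)\right).\tag{9}$$

First let $Z$ be a copy of $R_N$. Put $\eta=\rho(N)$ and $\phi(m)=\mathbb Ef(Z\mid S_m)=N\,r(N\mid S_m)$. With $t=N$, inequality (9) becomes

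$$\phi(m)\le C_0N^\kappa\,[\phi(m)-\phi(m+1)]+C_0N\eta.$$

Thus each survey reduces $\phi(m)-C_0N\eta$, while it is positive, by at least a fraction $1/(C_0N^\kappa)$. After $m=\lceil C_0LN^\kappa\rceil$ surveys, $r(N\mid S_m)\le C_0\eta+e^{-L}$.

Next we pass from samples of size $N$ to a single entry. Let $h=\lceil2/\delta\rceil$, $t_i=\lceil N^{1-i/h}\rceil$ and $b=\lceil N^{\kappa+1/h}\rceil$. Suppose $r(t_i\mid S_m)\le\beta$, and now let $Z$ be a copy of $R_{t_i}$. By (7), $\mathbb Ef(x\mid S_m,Z)\le\beta$. By telescoping, some $j\in\{m,\dots,m+b-1\}$ has $\mathbb EI(Z;S_1\mid S_j)\le\beta t_i/b$. Since $t_i/t_{i+1}\le2N^{1/h}$, inequality (9) gives

$$r(t_{i+1}\mid S_{m+b})\le3C_0\beta.$$

After $h$ such rounds we have used at most $CLN^{1/\nu+\delta}$ surveys, and

$$\sigma(m)=r(1\mid S_m)\le C(\eta+e^{-L}).$$

The Bayes error of a bit is at most its conditional entropy. Lemma 3(a) and the minimax theorem now give (a).

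**(b)** Let $N=N(\mathcal H)$. Since $M(\mathcal H)\le N$, we may assume $N$ is large. Two members of $\mathcal H$ differ on at least a $1/(3N)$ fraction of entries, because the sample must distinguish them with probability at least $1/3$.

A plurality vote using $O(N\ln N)$ entries has error at most $N^{-2}$ throughout $\mathcal H$. Apply (a) to this learner, with $\delta/2$ in place of $\delta$ and $L=\lceil2\ln N\rceil$. We obtain error $O(N^{-2}\ln N)$ from $O(N^{1/\nu+\delta})$ surveys. By Markov's inequality, the member of $\mathcal H$ nearest to the output is correct with probability $1-o(1)$.

**Optimality.** By linear programming duality, there are $y_i\ge0$ with $\sum_iy_i=\nu$ and $\sum_{i\in J}y_i\ge1$ for all $J\in\mathcal J$. For large $s$, take $|V_i|=\lceil s^{y_i}\rceil$, and let $\mathcal H$ contain all arrays.

Coupon collecting gives $N(\mathcal H)=O(s^\nu\ln s)$. One survey reveals at most a $|\mathcal J|/s$ fraction of the entries, so $M(\mathcal H)\ge s/|\mathcal J|$. Thus $1/\nu$ cannot be lowered in (b). Since (b) was derived from (a) with the same exponent, it cannot be lowered in (a) either. □
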